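# Sampling with Arbitrarily Correlated Gaussian Jitter: A Sharp Remainder in Kadec's Bound and the Small-Jitter Sample Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerosa and Eriksson recently gave bounds on the number of samples for which a jittered sinc matrix, or its first-order Taylor surrogate, remains well-conditioned under Gaussian clock jitter with arbitrary correlation. We determine how far such bounds can be improved. Fix $\epsilon\in(0,1)$, and let the jitter be centered and jointly Gaussian with common variance $\sigma^2\to0$. For every covariance, the smallest singular value of the $(2N+1)\times(2N+1)$ sinc matrix is at least $\epsilon$ with high probability up to
$$\log N=\frac{\delta^2}{2\sigma^2}+\Big(\frac{3\pi}{4}(\delta\tan2\pi\delta)^{1/3}+o(1)\Big)\sigma^{-2/3},\qquad \delta=\frac{\arcsin(1-\epsilon^2)}{2\pi}.$$
An explicit nonstationary covariance shows that neither constant can be increased. We obtain the corresponding threshold for the surrogate. The proof also gives the exact correction, of order $1/\log^2N$, to the jitter amplitude allowed by Kadec's bound for these matrices at a fixed level $\epsilon$.

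## 1. Introduction

An analog-to-digital converter is designed to read a bandlimited waveform at equally spaced instants. Its clock is imperfect, so the readings are taken at times $n+x_n$, where we use the sampling interval as the unit of time. The errors $x_n$ are called *jitter*. When they are uniformly small, a classical theorem ensures that the samples retain a fixed part of the signal energy.

**Theorem 1** (Kadec [2], see also [3]). *If $|x_n|\le d<1/4$ for all $n\in\mathbb Z$, then every $f\in L^2(\mathbb R)$ with spectrum in $[-\pi,\pi]$ satisfies*
$$\Big(\sum_n|f(n+x_n)|^2\Big)^{1/2}\ge(\cos\pi d-\sin\pi d)\,\|f\|_2 .$$

Physical jitter is usually modeled as a correlated Gaussian process. Gerosa and Eriksson [1] proved that autoregressive Gaussian jitter almost surely destroys stability on the whole line. They also showed that finite records remain stable with high probability, whatever the correlation, if they are not too long. This paper asks how long such records can be.

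### 1.1. Basic definitions

Throughout, $\epsilon\in(0,1)$ is fixed, $N\geq1$, and $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$.

**Definition 1** (Sampling matrices). For $x\in\mathbb R^{2N+1}$ and $|n|,|m|\le N$, the *jittered sinc matrix* and its *Taylor surrogate* are
$$\mathbf A^{(N)}(x)_{nm}=\operatorname{sinc}(n-m+x_n),\qquad \mathbf B^{(N)}(x)_{nm}=\operatorname{sinc}(n-m)+x_n\operatorname{sinc}'(n-m).$$
The letter $\mathbf M$ stands for either of them.

**Definition 2** (Critical amplitude).
$$\delta_{\mathbf M}(N)=\inf\{\|x\|_\infty:\ \sigma_{\min}(\mathbf M^{(N)}(x))<\epsilon\}.$$

**Definition 3** (Worst-case failure probability).
$$\mathcal P_{\mathbf M}(N,\sigma)=\sup_\xi\ \mathbb P\big[\sigma_{\min}(\mathbf M^{(N)}(\xi))<\epsilon\big],$$
where $\xi$ ranges over all centered Gaussian vectors whose coordinates have variance $\sigma^2$.

Put $(p(x),q(x))=(\cos\pi x,\sin\pi x)$ for $\mathbf A$, and $(p(x),q(x))=(1,\pi x)$ for $\mathbf B$. Let $k(x)=p(x)-q(x)$, and let $\delta$ be the smallest positive solution of $k(\delta)=\epsilon$. Writing $p=p(\delta)$ and $q=q(\delta)$, define
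$$\beta=\frac{\pi^4pq}{8\epsilon|k'(\delta)|},\qquad \Gamma=\frac32(2\beta\delta)^{1/3}.\tag{1}$$
Explicitly:

| | $\delta$ | $\beta$ | $\Gamma$ |
|---|---|---|---|
| $\mathbf A$ | $\frac1{2\pi}\arcsin(1-\epsilon^2)$ | $\frac{\pi^3}{16}\tan2\pi\delta$ | $\frac{3\pi}4(\delta\tan2\pi\delta)^{1/3}$ |
| $\mathbf B$ | $\frac{1-\epsilon}\pi$ | $\frac{\pi^3(1-\epsilon)}{8\epsilon}$ | $\frac32\big(\frac{\pi^2(1-\epsilon)^2}{4\epsilon}\big)^{1/3}$ |

### 1.2. Symbols and notations

Finite vectors are extended by zero to $\mathbb Z$, and $\|\cdot\|$ is the $\ell^2$ norm. We use $\hat v(\omega)=\sum_nv_ne^{-in\omega}$ for sequences and $\hat G(\omega)=\int G(u)e^{-i\omega u}du$ for functions. The quantity
$$\mathcal D(v)=\int_{-\pi}^\pi(\pi-|\omega|)\,|\hat v(\omega)|^2\,d\omega$$
is small when $v$ is concentrated near the Nyquist frequency. The Hardy spaces $H^r$ are those of the upper half-plane $\mathbb C_+$ [12].

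We fix a Schwartz function $\phi\ge0$ with integral $1$ and spectrum in $[-1,1]$. For a small parameter $h$, put $P(u)=h^{1/4}\phi(h^{1/4}u)$. By Poisson summation,
$$\sum_n\phi(u-n)=\sum_nP(u-n)=1.$$
Constants may depend on $\epsilon$ and on other explicitly fixed parameters. They never depend on $N$, $x$ or the covariance.

### 1.3. Motivations

Propositions 3 and 4 of [1] are upper bounds on $\mathcal P_{\mathbf A}$ and $\mathcal P_{\mathbf B}$. At a fixed confidence level they allow, respectively,
$$\log N\le\frac{\log^2(2-\epsilon)}{2\pi^2\sigma^2}+O\Big(\log\frac1\sigma\Big),\qquad \log N\le\frac{(1-\epsilon)^2}{2\pi^2\sigma^2}+O(1).\tag{2}$$
Their authors measure the looseness of the underlying estimates by simulation and leave its analysis open.

Theorem 1 and a union bound already raise the first leading term to $\delta^2/(2\sigma^2)$. We claim no novelty for this observation, or for the limit $\delta_{\mathbf M}(N)\to\delta$. Beyond that sample size the jitter may exceed Kadec's amplitude $\delta$ at many places. One must then understand which arrangements of excesses are harmful, and how often a Gaussian vector can produce them.

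The closest deterministic work is the following. Marzo and Seip [4] and Yu and Townsend [5] prove discrete versions of Theorem 1 with bounds independent of the dimension. Alemany and Nitzan [6] estimate lower Riesz bounds through Pavlov's theory. Chen, Lin and Zhang [7] treat Fourier matrices with amplitudes in $[1/4,1/2)$, up to a logarithmic factor. Vellucci and Shaikh Samad [8] compare sign patterns $x_n=\pm d$ and study the worst resulting lower bound. To our knowledge, neither second-order term found here was known.

Several ingredients are borrowed. Shifting adjacent stretches of the lattice in opposite directions is the classical obstruction at $1/4$; see [3]. A cosine profile in a logarithmic variable underlies the de Bruijn–Wilf asymptotics for the norm of the finite Hilbert matrix [9]. We use subharmonic functions in the manner of Pichorides [10], Zygmund's argument for exponential integrability of conjugate functions [12], and the hyperplane rounding of Goemans and Williamson [11].

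### 1.4. Contributions

For both matrices and each fixed $\epsilon\in(0,1)$:

- We construct a jitter pattern that pushes $\sigma_{\min}$ below $\epsilon$ at nearly the least possible amplitude (Proposition 2).
- We give a necessary condition for this to happen at amplitudes close to $\delta$, involving both the sizes and the signs of the jitter (Proposition 3).
- We prove that $\delta_{\mathbf M}(N)=\delta+(\beta+o(1))/\log^2N$ as $N\to\infty$ (Theorem 4).
- We prove that, as $\sigma\to0$, the worst-case failure probability passes from $0$ to $1$ at $\log N=\delta^2/(2\sigma^2)+(\Gamma+o(1))\sigma^{-2/3}$ (Theorem 5).

## 2. Critical amplitude and an extremal jitter pattern

For real $v\in\ell^2(\mathbb Z)$, let $f(u)=\sum_mv_m\operatorname{sinc}(u-m)$. Define $(\mathbf M(x)v)_n$, for all $n\in\mathbb Z$, as $f(n+x_n)$ for $\mathbf A$ and as $f(n)+x_nf'(n)$ for $\mathbf B$. If $x$ and $v$ vanish outside $[-N,N]$, then $\mathbf M(x)v=\mathbf M^{(N)}(x)v$.

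We use Kadec's expansion [2, 3]. For $|x|<1/2$ and $|\omega|\le\pi$,
$$1-e^{ix\omega}=1-\operatorname{sinc}x+\sum_{j\ge1}\frac{2x\sin\pi x}{\pi(j^2-x^2)}(-1)^j\cos j\omega+\sum_{j\ge1}\frac{2x\cos\pi x}{\pi((j-\frac12)^2-x^2)}\,i(-1)^j\sin(j-\tfrac12)\omega .$$
Index the terms even in $x$ by $I_e$, and the odd ones by a disjoint set $I_o$. Call their coefficients $a_j(x)$. Let $T_j$ be the real contractions of $\ell^2$ with the corresponding multipliers $1$, $(-1)^j\cos j\omega$ and $i(-1)^j\sin(j-\frac12)\omega$. For $\mathbf B$, take a single odd term, with coefficient $\pi x$ and multiplier $-i\omega/\pi$.

Write $x_n=\chi_n|x_n|$ with $\chi_n=\pm1$. In both cases,
$$(\mathbf M(x)v)_n=v_n-\sum_ja_j(|x_n|)Z_{j,n},\qquad Z_{j,n}=\begin{cases}(T_jv)_n,&j\in I_e,\\ \chi_n(T_jv)_n,&j\in I_o.\end{cases}\tag{3}$$
Evaluation at $\omega=\pi$ gives $\sum_{I_e}a_j(x)=1-p(x)$ and $\sum_{I_o}a_j(x)=q(x)$. Abbreviate $a_j=a_j(\delta)>0$, so that $\sum_j a_j=1-\epsilon$, and define $U,V$ by
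$$pU=v-\sum_{I_e}a_jT_jv,\qquad qV=\sum_{I_o}a_jT_jv .$$
The multipliers of $v\mapsto U$ and $v\mapsto V$ are $\cos(\delta\omega)/p$ and $-i\sin(\delta\omega)/q$ for $\mathbf A$. For $\mathbf B$ they are $1$ and $-i\omega/\pi$. In both cases they equal
$$1+O(\pi-|\omega|)\quad\text{and}\quad -i\operatorname{sgn}\omega+O(\pi-|\omega|).\tag{4}$$

### 2.1. The extremal pattern

**Proposition 2.** *Fix $\beta'>\beta$. For every large integer $L$ there are signs $\chi_n$ and a nonzero vector $v$ supported in $[-L,L]$ with the following property. If $\|x\|_\infty\le1$ and $x_n=g\chi_n$ for $|n|\le L$, where*
$$\beta'\le(g-\delta)\log^2L\le2\beta',$$
*then $\|\mathbf M(x)v\|<\epsilon\|v\|$.*

*Proof.* Put $\ell=L/\log^6L$, $S=\log\ell$ and $\lambda=\pi/(2S)$. For $\operatorname{Im}z>-1$ define
$$\zeta(z)=\log\frac{\ell+z+i}{\ell-z-i}-\frac{i\pi}2,\qquad F=(i\zeta')^{1/2}\cos(\lambda\zeta).$$
The fraction lies in $\mathbb C_+$, so $|\operatorname{Im}\zeta|<\pi/2$.

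*Estimates for $F$.* On the closed upper half-plane let $r=\min_\pm|z+i\pm\ell|\ge1$ and $t=\operatorname{Re}\zeta$. Then
$$|\zeta'|\le\min(2/r,\,2\ell/r^2),\qquad |\zeta''/\zeta'|\le2/r.$$
If $r\le\ell$, then $\big||t|-S\big|\le\log3r$. Hence, for all $r\geq1$,
$$|\cos\lambda\zeta|\le\frac{C\log3r}S,\qquad |F'|\le\frac{C\log3r}{Sr^{3/2}},\qquad |F|\le\frac{C\sqrt\ell}r .$$
Thus $F\in H^2$. Integrating $|F'|^2$ over $\mathbb C_+$ and over $\mathbb R$ gives
$$\int_0^\infty(\omega+\omega^2)|\hat F|^2d\omega=O(S^{-2}).\tag{5}$$

The fraction defining $\zeta$ maps the extended real line onto a circle. Along it, $t$ covers an interval $[-S-O(1),S+O(1)]$ twice, and $\operatorname{Im}\zeta$ has variation at most $2\pi$. Therefore both $\int|\zeta'|\cos^2\lambda t$ and $\int|\zeta'|\sin^2\lambda t$ equal $2S+O(1)$. In particular, $\|F\|_2^2=2S+O(1)$.

Let $e=|\operatorname{Re}F|-|\operatorname{Im}F|$. Its modulus is $\sqrt2$ times the distance from $F$ to the two diagonals of the complex plane. On $\mathbb R$, the argument of $(i\zeta')^{1/2}$ is within $O(1/r)$ of a diagonal direction. So
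$$|e|\le\sqrt2\,|\zeta'|^{1/2}\Big(\sinh\frac{\pi\lambda}2\,|\sin\lambda t|+\frac{C\log3r}{Sr}\Big).$$
The last term contributes $O(1/S)$ in $L^2$. The norms of $e$ in $L^2(\mathbb R)$ and $\ell^2(\mathbb Z)$ differ by at most $\|e'\|_2=O(1/S)$. Consequently,
$$\sum_ne(n)^2\le(1+o(1))\pi^2\lambda^2S.\tag{6}$$

*The vector and the signs.* Set
$$v_n=(-1)^n\operatorname{Re}F(n)\,\mathbf 1_{\{|n|\le\ell S^2\}},$$
and choose $\chi_n$ so that $|\operatorname{Re}F(n)+\chi_n\operatorname{Im}F(n)|=|e(n)|$. Let $F_1$ be the part of $F$ with spectrum in $[0,\pi]$. By (5), $F-F_1$ and its derivative have $L^2$ norm $O(1/S)$. Together with the decay of $F$, this shows that $v$ is within $O(1/S)$ of $((-1)^n\operatorname{Re}F_1(n))_n$ in $\ell^2$. Hence
$$\|v\|^2=S+O(1),\qquad\mathcal D(v)=O(S^{-2}).$$

For the rest of this proof, form $p,q,U,V$ with $g$ in place of $\delta$. By (4), the sequence $(-1)^n(U_n-iV_n)$ is within $O(1/S)$ of $F(n)$ in $\ell^2$. Also $\|U\|^2$ and $\|V\|^2$ equal $\|v\|^2+O(S^{-2})$. A row with $x_n=g\chi_n$ gives $pU_n-q\chi_nV_n$, and
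$$(pU_n-q\chi_nV_n)^2=pq(U_n-\chi_nV_n)^2+(p-q)(pU_n^2-qV_n^2).$$
The sum of this expression over $\mathbb Z$ bounds the contribution of the rows $|n|\le L$. Every other row is at most $C\|v\|_{\ell^1}/|n|$ in modulus, so those rows contribute $O(\ell S^2/L)\|v\|^2=O(S^{-4})\|v\|^2$. By (6) and (1),
$$\frac{\|\mathbf M(x)v\|^2}{\|v\|^2}\le k(g)^2+\frac{\pi^4pq+o(1)}{4S^2}\le\epsilon^2-\frac{2\epsilon|k'(\delta)|(\beta'-\beta)-o(1)}{\log^2L}.\qquad\square$$

### 2.2. Reduction to an analytic function

We now turn to the converse. In this subsection we assume
$$\|x\|_\infty\le\delta+3\beta h^2,\qquad\sigma_{\min}(\mathbf M^{(N)}(x))<\epsilon,\tag{7}$$
and all asymptotics are uniform as $h\to0$. Fix a real unit vector $v$ with $\|\mathbf M^{(N)}(x)v\|<\epsilon$. Put
$$d_n=\delta-|x_n|,\quad J=\{n:d_n\le\sqrt h\},\quad m_n=v_n^2\mathbf 1_J(n),\quad\Delta_n=(U_n-\chi_nV_n)\mathbf 1_J(n).$$

**Lemma 2.1.** *Under (7),*
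$$\mathcal D(v)+\|U-v\|^2+\|\chi V-v\|^2=O(h^2),\qquad\sum_{n\notin J}v_n^2=O(h^{3/2}),\tag{8}$$
$$\frac2{\pi^4}\sum_n\Delta_n^2\le-\frac1{2\beta}\sum_nm_nd_n+o(h^2).\tag{9}$$

*Proof.* Consider the positive quadratic form
$$Q(e)=\Big(\sum_ja_je_j\Big)^2+\epsilon\sum_ja_je_j^2,$$
which is comparable to $\sum_j a_je_j^2$. Since $\sum_j a_j=1-\epsilon$, expanding gives
$$\Big(u-\sum_ja_jz_j\Big)^2=\epsilon u^2-\epsilon\sum_ja_jz_j^2+Q\big((u-z_j)_j\big).$$
Take $u=v_n$ and $z_j=\lambda_{j,n}Z_{j,n}$, where $\lambda_{j,n}=a_j(|x_n|)/a_j$. Summing over $n\in\mathbb Z$ and using (3), we obtain
$$\epsilon\sum_ja_j(1-\|T_jv\|^2)+\epsilon\sum_{n,j}a_j(1-\lambda_{j,n}^2)Z_{j,n}^2+\sum_nQ\big((v_n-\lambda_{j,n}Z_{j,n})_j\big)=\|\mathbf M(x)v\|^2-\epsilon^2<0.\tag{10}$$

The functions $a_j(\cdot)/a_j$ are uniformly bounded in $C^2$ on the relevant range. Their logarithmic derivatives are uniformly bounded below by a positive constant; for the odd terms of $\mathbf A$, use $1/x-\pi\tan\pi x\ge4-\pi$ on $(0,1/4]$. Thus $1-\lambda_{j,n}^2$ has the sign of $d_n$, and
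$$|1-\lambda_{j,n}^2|\asymp|d_n|,\qquad\sum_ja_j(1-\lambda_{j,n}^2)=2|k'(\delta)|d_n+O(d_n^2).\tag{11}$$

The first sum in (10) is at least $c\mathcal D(v)$. For $\mathbf B$ this follows from $1-\omega^2/\pi^2\ge\nu/\pi$, where $\nu=\pi-|\omega|$. For $\mathbf A$ it follows from $\sum_{I_o}a_j\sin^2((j-\frac12)\nu)\ge c\nu$, which holds because $a_j\asymp j^{-2}$.

The negative terms in (10) total $O(h^2)$, since $d_n\ge-3\beta h^2$. Hence so do the positive ones. Together with (11), this gives
$$\mathcal D(v)+\sum_{n,j}a_j(v_n-Z_{j,n})^2+\sum_{n,j}a_j|d_n|(Z_{j,n}^2+v_n^2)=O(h^2).\tag{12}$$
With $e_j=v_n-Z_{j,n}$, we have
$$\sum_{I_e}a_je_j=p(U_n-v_n),\qquad\sum_{I_o}a_je_j=q(v_n-\chi_nV_n).$$
These identities and (12) prove (8).

Now discard from (10) the first sum and all terms with $n\notin J$, which are nonnegative. By (12),
$$\sum_{n\in J}\sum_ja_jd_n^2(Z_{j,n}^2+v_n^2)=O(h^{5/2}).$$
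By Cauchy–Schwarz, we may therefore replace $\lambda_{j,n}$ by $1$ inside $Q$, and $Z_{j,n}^2$ by $v_n^2$ in the middle sum, at a cost $O(h^{9/4})$.

Finally, let $e^*=\mathbf 1_{I_o}$. Then $Q(e^*)=q^2+\epsilon q=pq$, and the associated bilinear form satisfies $Q(e,e^*)=pq(U_n-\chi_nV_n)$. Thus $Q(e)\ge pq(U_n-\chi_nV_n)^2$. We conclude that
$$pq\sum_n\Delta_n^2+2\epsilon|k'(\delta)|\sum_nm_nd_n\le O(h^{9/4}),$$
which implies (9). $\square$

Define two functions on the line:
$$m(u)=\sum_nP(u-n)m_n,\qquad b(u)=\sum_nP(u-n)v_n\Delta_n .$$

**Lemma 2.2.** *Assume (7) and put $D=|J|/h^2$. For small $h$ there is $G\in L^1(\mathbb R)$ with spectrum in $[1/D,1]$ such that $|G|\le1$ on $\mathbb R$ and*
$$\|\operatorname{Re}G-b\|_1=o(h),\qquad\sum_n\int P(u-n)\,|G(u)+i\chi_nm_n|\,du=o(1).\tag{13}$$

*Proof.* Let $F_n=(-1)^n(U_n-iV_n)$. By (8),
$$\sum_n|\tfrac12\operatorname{Re}F_n^2-v_n\Delta_n|=O(h^{3/2}),\qquad\sum_n|\tfrac12F_n^2+i\chi_nm_n|=O(h).\tag{14}$$
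Set $F(u)=\sum_nP(u-n)F_n$ and $R(u)=\sum_nP(u-n)|F_n-F(u)|^2$. We have $\sum_n|F_{n+j}-F_n|^2\le Cj^2\mathcal D(v)$, and $P$ has width $h^{-1/4}$. Therefore
$$\int R=\frac12\sum_{n,n'}|F_n-F_{n'}|^2\int P(u-n)P(u-n')\,du=O(h^{3/2}).$$
Also $|F(u)^2-\sum_nP(u-n)F_n^2|\le R(u)$, while Cauchy–Schwarz gives $\sum_n\int P(u-n)|F(u)^2-F_n^2|\,du=O(h^{3/4})$. With (14), this proves (13) for the function $F^2/2$.

It remains to correct the spectrum at a cost $o(h)$ in $L^1$. Let $F_+$ be the positive-frequency part of $F$. By (4),
$$\|F-F_+\|_2^2\le C\int_{\pi-h^{1/4}}^{\pi}(\pi-\omega)^2|\hat v|^2d\omega=O(h^{9/4}).$$
So $\|F^2-F_+^2\|_1=O(h^{9/8})$.

Take a kernel $K$ with $\|K\|_1=O(1)$, $\hat K=1$ on $[-1/D,1/D]$, and spectrum in $[-2/D,2/D]$. Let $F_{\rm low}$ be the part of $F_+$ with spectrum in $[0,2/D]$. Since all frequencies of $F_+$ are nonnegative, $K*F_+^2=K*F_{\rm low}^2$. Splitting $(F_n)$ according to whether $n\in J$ gives
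$$\|K*F_+^2\|_1\le C\|F_{\rm low}\|_2^2\le C\frac{|J|}D+C\sum_{n\notin J}|F_n|^2=O(h^{3/2}).$$
Thus $G=\frac12(F_+^2-K*F_+^2)$ satisfies (13). Its spectrum lies in $[1/D,2h^{1/4}]$, so $\|G\|_\infty\le Ch^{1/4}\|G\|_1\le1$. $\square$

### 2.3. An inequality in the half-plane

The next lemma provides the test function responsible for the constant $3/2$ in (1).

**Lemma 2.3.** *For every $\kappa>0$ there is an entire function $\psi(s,t)$, real on $\mathbb R^2$ and bounded with its first two derivatives on $\{|\operatorname{Im}s|,|\operatorname{Im}t|\le1\}$, such that*
$$\inf_{\mathbb R^2}\big(\psi(s,t)+\psi(s,-t)\big)>0,\tag{15}$$
$$\psi_s+\psi_t+\psi^2\le\frac{\pi^2}2\Big(s+|t|-\frac32+\kappa\Big)\qquad(s\ge0,\ t\in\mathbb R).\tag{16}$$

*Proof.* For $a\in\mathbb R$, let $y_a$ solve
$$y_a''=W_ay_a,\quad y_a(0)=0,\quad y_a'(0)=1,\qquad W_a(r)=\frac{\pi^2}2\Big(r+|r-a|-\frac32\Big).$$
Put $\Psi(s,a)=y_a'(s)/y_a(s)$. We claim that $y_a>0$ on $(0,\infty)$ and
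$$\Psi(s,a)+\Psi(s,2s-a)\ge0\qquad(s>0).\tag{17}$$

We use the elementary inequality $b+1/(2b^2)\ge3/2$ for $b>0$. On $(0,b]$, the potential $W_b$ is a constant $-\mu^2$ with $\mu^2\le\pi^2/(4b^2)$; here $\mu$ may be zero or imaginary. Thus $y_b(r)=\sin(\mu r)/\mu>0$ there, and
$$0\le\Psi(s,b)\le1/s+\pi\sqrt b\qquad(0<s\le b).\tag{18}$$
Moreover, every $y_a$ is positive on $(0,1]$ by Sturm comparison, because $W_a>-\pi^2$. By the symmetry of (17), we may assume $a\le s\le b:=2s-a$.

*Step 1: $s\le1$.* Integration by parts gives $\Psi(s,a)=\int_0^s(y'^2+W_ay^2)$ for $y=y_a/y_a(s)$, and likewise for $b$. We bound these integrals below for all $y$ with $y(0)=0$ and $y(s)=1$. For $a<0$ both potentials exceed those for $a=0$, so assume $d:=s-a\in[0,s]$.

On $[0,s]$, each potential is at least $-\pi^2/(4s^2)+\pi^2E/2$. Here $E=-d+2(r-a)_+$ for $W_a$, and $E=d$ for $W_b$. In both cases $|E|\le d$.

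Write $y=Y+w$ with $Y(r)=\sin(\pi r/2s)$, and put $\gamma=3/(2s^2)>d$. Since $w$ vanishes at both ends, Wirtinger's inequality gives
$$\frac2{\pi^2}\int_0^s\Big(y'^2-\frac{\pi^2}{4s^2}y^2\Big)=\frac2{\pi^2}\int_0^s\Big(w'^2-\frac{\pi^2}{4s^2}w^2\Big)\ge\gamma\int_0^sw^2 .$$
Minimizing in $w$, and then comparing a concave function of $E$ with its chord on $[-d,d]$, we get
$$\gamma w^2+E(Y+w)^2\ge\frac{\gamma E}{\gamma+E}Y^2\ge\frac{\gamma(\gamma E-d^2)}{\gamma^2-d^2}Y^2 .$$
After adding the bounds for $a$ and $b$, it suffices to show that $\gamma\int_0^s(r-a)_+Y^2\,dr\ge d^2s/2$. This holds for $s\le1$, because
$$\int_0^s(r-a)_+Y^2\,dr=\frac{d^2}4+\frac{s^2}{\pi^2}\sin^2\frac{\pi d}{2s}\ge\Big(\frac14+\frac1{\pi^2}\Big)d^2\ge\frac{d^2}3 .$$

*Step 2: $s\ge1$.* Fix $a$, and let $H(s)$ be the left side of (17). Step 1 and (18) give $H\ge0$ at $s=\max(1,a)$. Beyond that point $W_a(s)=W_b(s)=-\mu^2$, and
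$$\Psi(s,b)^2+\mu^2=\frac1{y_b(s)^2},\qquad\partial_b\Psi(s,b)=\frac{\pi^2}{2y_b(s)^2}\int_0^sy_b^2 .$$
As long as $y_a>0$, the Riccati equations therefore give
$$H'=\big(\Psi(s,b)-\Psi(s,a)\big)H+\frac2{y_b(s)^2}\Big(\frac{\pi^2}2\int_0^sy_b^2-1\Big).$$
Since $\mu^2\le\pi^2/(4s^2)$, we have $y_b(r)\ge(2s/\pi)\sin(\pi r/2s)$ on $[0,s]$. The last bracket is thus at least $s^3-1\ge0$, and $H$ stays nonnegative. At a first zero of $y_a$ we would have $\Psi(s,a)\to-\infty$, which is now excluded. This proves the claim.

*Step 3: regularization.* The locally Lipschitz function $\psi_0(s,t)=\Psi(s,s-t)$ satisfies (16) with $\kappa=0$ and with equality, almost everywhere in $s>0$. By (17), $\psi_0(s,t)+\psi_0(s,-t)\ge0$.

Fix a small $\kappa'>0$. Multiply $\psi_0$ by $\vartheta(s+|t|)$, where $\vartheta$ equals $1$ up to $K\geq2$, decreases linearly to $0$ on $[K,2K]$, and then vanishes. The right side of (16) is positive where $\vartheta<1$. Differentiating the cutoff produces an extra term only for $t>0$. By (17) and (18), this term is at most $(2/K)(1/\kappa'+\pi\sqrt{2K})$ for $s\ge\kappa'$, hence at most $\kappa'$ for large $K$.

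Multiply also by a smooth nonnegative cutoff in $s$, equal to $0$ for $s\le\kappa'/2$ and to $1$ for $s\ge\kappa'$. Then replace $s$ by $s+2\kappa'$. The result is Lipschitz and compactly supported, has nonnegative even part in $t$, and satisfies (16) for $s\ge-\kappa'$ with $O(\kappa')$ in place of $\kappa$.

Finally, convolve with a sufficiently narrow Gaussian and add a sufficiently small positive constant. This gives analyticity and (15). By Jensen's inequality, (16) persists for $s\ge0$, again with $O(\kappa')$. $\square$

**Lemma 2.4.** *For $\kappa\in(0,1)$ there is $C$ such that the following holds for all small $h$. Let $G\in L^1(\mathbb R)$ have compact spectrum in $[0,\infty)$, with $|G|\le1$ on $\mathbb R$. Let $\tau$ be analytic in $\mathbb C_+$ and continuous up to $\mathbb R$, with $|\operatorname{Im}\tau|\le\pi/2$. Let $b,m$ be real integrable functions with $0\le m\le1$ and $b=0$ where $m=0$. Then*
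$$\Big(\frac32-\kappa\Big)\int m\le\int\Big[\frac{2b^2}{\pi^4h^2m}+hm\Big(|\operatorname{Re}\tau|+\log\frac2m\Big)\Big]+C\int(E_1+E_2),$$
*where the bracket is zero if $m=0$, and*
$$E_1=\frac{|\operatorname{Re}G-b|}h+\big||G|-m\big|+h|G|+|\operatorname{Re}G|,\qquad E_2=|G|+\frac2\pi\operatorname{Im}G\,\operatorname{Im}\tau\ge0 .$$

*Proof.* The case $G\equiv0$ is immediate, so assume $G\not\equiv0$. Where $\pm G=|G|e^{i\alpha}\neq0$ with $|\alpha|<3\pi/4$, define the harmonic functions
$$\Phi_\pm=\operatorname{Re}\big[\pm G\,\psi(-h\log(\pm G),\ \pm h\tau)\big].$$
Taylor expansion at the real point $(s,t)=(-h\log|G|,\ \pm h\operatorname{Re}\tau)$ gives
$$\Phi_\pm=\pm\psi\operatorname{Re}G+h|G|\psi_s\,\alpha\sin\alpha-h\psi_t\operatorname{Im}G\operatorname{Im}\tau+O(h^2|G|).\tag{19}$$
Set $\Phi=\Phi_\pm$ where $\pm\operatorname{Re}G>|G|/2$, set $\Phi=0$ where $G=0$, and set $\Phi=\max(\Phi_+,\Phi_-)$ elsewhere.

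By (15) and (19), the maximum equals $\Phi_\pm$ near the points where $\pm\operatorname{Re}G=|G|/2\neq0$, provided $h$ is small. So $\Phi$ is subharmonic off the zeros of $G$. It is continuous and satisfies $|\Phi|\le C|G|$, so these isolated points are removable. Being bounded, $\Phi$ lies below its Poisson integral:
$$\pi y\,\Phi(iy)\le\int\frac{y^2}{u^2+y^2}\Phi(u)\,du .$$
Since $\hat G$ is continuous and vanishes at $0$, we have $yG(iy)\to0$ as $y\to\infty$. Hence $\int\Phi\ge0$.

Now use in (19) the estimates
$$\alpha\sin\alpha=\frac\pi2+O(|\cos\alpha|),\qquad|b\psi|\le\frac{b^2}{2\pi hm}+\frac{\pi h}2m\psi^2 .$$
On $\mathbb R$ they give
$$\frac2{\pi h}\Phi_\pm\le\frac{b^2}{\pi^2h^2m}+m(\psi_s+\psi_t+\psi^2)+C(E_1+E_2).$$
Where $|G|\ge m/2$, (16) bounds the middle term by
$$\frac{\pi^2}2m\Big(h\log\frac2m+h|\operatorname{Re}\tau|-\frac32+\kappa\Big).$$
Where $|G|<m/2$ we have $m\le2E_1$, so the resulting bound for $\Phi$ also holds there after enlarging $C$. Integrating proves the lemma. $\square$

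### 2.4. A necessary condition for ill-conditioning

To a sign vector $\chi^*\in\{\pm1\}^{2N+1}$ we associate
$$w(u)=\frac\pi2\sum_{|n|\le N}P(u-n)\chi_n^*,\qquad\tau(z)=\frac i\pi\int_0^\infty\hat w(\omega)e^{i\omega z}d\omega,$$
and the weights
$$t_n(\chi^*)=\int P(u-n)\,|\operatorname{Re}\tau(u)|\,du .$$
Then $\tau\in H^2\cap H^\infty$ and $\operatorname{Im}\tau=w$ on $\mathbb R$. In particular, $|\operatorname{Im}\tau|\le\pi/2$ in $\mathbb C_+$.

**Lemma 2.5.** *For every random sign vector $\chi^*$, the numbers $\bar t_n=\mathbb E\,t_n(\chi^*)$ satisfy*
$$\sum_{|n|\le N}e^{\bar t_n}\le CN(2+\log N).$$

*Proof.* By Jensen's inequality we may assume that $\chi^*$ is deterministic. For $0<\rho<1$, the function $\cosh(\rho\tau)-1$ belongs to $H^1$, so its integral is zero. Taking real parts,
$$\int\big(\cosh(\rho\operatorname{Re}\tau)-1\big)\cos\rho w=\int(1-\cos\rho w)\le CN .$$
Since $\cos\rho w\ge1-\rho$, Jensen's inequality gives $\sum_{|n|\le N}e^{\rho t_n}\le CN/(1-\rho)$. Choose $1-\rho=1/(2+\log N)$. The same bound then shows that $(1-\rho)t_n\le C$, and the result follows. $\square$

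The next statement does not need the signs of the jitter to be known exactly. It is enough that $\chi^*$ reproduces them locally, up to a common flip.

**Proposition 3.** *Fix $\kappa\in(0,1/2)$, let $h$ be small enough, and assume (7). Let $\chi^*$ be a random sign vector such that*
$$\mathbb P[\chi_n\chi_n^*\ne\chi_{n'}\chi_{n'}^*]\le h^{1/8}\quad\text{whenever }n,n'\in J,\ |n-n'|\le|J|/h^3.\tag{20}$$
*Then*
$$\Sigma(x):=\sum_{|n|\le N}\exp\Big(\bar t_n+\frac{|x_n|-\delta}{2\beta h^3}\Big)\ge\exp\Big(\frac{3/2-2\kappa}h\Big).\tag{21}$$

*Proof.* Take $G,b,m,D$ from Section 2.2, and put $\phi_j(u)=\phi(u/D-j)$ for $j\in\mathbb Z$. These functions sum to $1$, and each $\phi_jG$ has spectrum in $[0,\infty)$.

If $J$ has a point within $D/(2h)$ of $jD$, fix one such point $n_j$ and put $\theta_j=\chi_{n_j}\chi^*_{n_j}$. Otherwise put $\theta_j=1$. Apply Lemma 2.4 to $\phi_jG$, $\theta_j\tau$, $\phi_jb$ and $\phi_jm$. Then sum over $j$ and take expectations.

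*Error terms.* By (13) and $\|b\|_1=O(h)$, the terms $E_1$ total $o(1)$. The second estimate in (13) shows that the terms $E_2$ total
$$o(1)+\sum_{j,n}m_n\,\mathbb E[1-\theta_j\chi_n\chi_n^*]\int\phi_j(u)P(u-n)\,du .$$
For each $n$ the integrals sum to $1$, and those with $|n-jD|>D/(2h)$ sum to $o(1)$, uniformly in $n$. For the remaining pairs with $n\in J$, (20) bounds the expectation by $2h^{1/8}$. So this total is also $o(1)$.

*Main terms.* Cauchy–Schwarz gives $\int b^2/m\le\sum_n\Delta_n^2$. By definition, $\mathbb E\int m|\operatorname{Re}\tau|=\sum_n m_n\bar t_n$. Since $m(u)\ge P(u-n)m_n$ and $\sum_j\phi_j\log(1/\phi_j)\le C$,
$$\sum_j\int\phi_jm\log\frac2{\phi_jm}\le\sum_nm_n\log\frac1{m_n}+O\Big(\log\frac1h\Big).$$
The total mass $\bar m=\sum_n m_n$ is $1-o(1)$. Using (9) and then Jensen's inequality, we obtain
$$\frac32-\kappa-o(1)\le h\sum_nm_n\Big(-\frac{d_n}{2\beta h^3}+\bar t_n+\log\frac1{m_n}\Big)\le h\,\bar m\log\frac{\Sigma(x)}{\bar m}.$$
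This implies (21). $\square$

**Theorem 4.** *For $\mathbf M\in\{\mathbf A,\mathbf B\}$ and fixed $\epsilon\in(0,1)$,*
$$\delta_{\mathbf M}(N)=\delta+\frac{\beta+o(1)}{\log^2N}\qquad(N\to\infty).$$

*Proof.* Proposition 2 with $L=N$ gives the upper bound.

For the lower bound, fix $0<\beta'<\beta$ and put $h=1/\log N$. Suppose that $\|x\|_\infty\le\delta+\beta'h^2$ and $\sigma_{\min}(\mathbf M^{(N)}(x))<\epsilon$. The choice $\chi^*=\chi$ satisfies (20), and Lemma 2.5 gives
$$h\log\Sigma(x)\le1+\frac{\beta'}{2\beta}+o(1).$$
For small $\kappa$ and large $N$, this contradicts (21). $\square$

## 3. Worst-case Gaussian analysis

Theorem 4 suggests a trade-off. A harmful pattern of length $L$ needs the excess amplitude $\beta/\log^2L$. Longer patterns are therefore more likely to be triggered, but fewer of them fit in the record. The two costs add up to
$$\log L+\frac{\beta\delta}{\sigma^2\log^2L},$$
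whose minimum over $L$ is $\Gamma\sigma^{-2/3}$. We now prove that this value is attained, and that no covariance does better.

**Theorem 5.** *Let $\mathbf M\in\{\mathbf A,\mathbf B\}$, and fix $\epsilon\in(0,1)$ and $\alpha>0$. As $\sigma\to0$, uniformly over $N$ in the indicated ranges,*
$$\mathcal P_{\mathbf M}(N,\sigma)\to0\quad\text{if}\quad\log N\le\frac{\delta^2}{2\sigma^2}+(\Gamma-\alpha)\sigma^{-2/3},$$
$$\mathcal P_{\mathbf M}(N,\sigma)\to1\quad\text{if}\quad\log N\ge\frac{\delta^2}{2\sigma^2}+(\Gamma+\alpha)\sigma^{-2/3}.$$

*Proof.* Define $h$ by $1/(2\beta h^3)=\delta/\sigma^2$, so that $\Gamma\sigma^{-2/3}=3/(2h)$. Fix $\kappa>0$, small in terms of $\alpha$.

*The guarantee.* Suppose that $\log N\le\delta^2/(2\sigma^2)+(3/2-3\kappa)/h$. Let $\xi$ be as in Definition 3, with correlations $\rho_{nn'}$. Take an independent copy $\xi'$ and put $\chi_n^*=\operatorname{sgn}\xi_n'$. The weights $\bar t_n$ are then deterministic.

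Since $\mathbb E\,e^{\delta|\xi_n|/\sigma^2}\le2e^{\delta^2/(2\sigma^2)}$, Lemma 2.5 gives
$$\mathbb E\,\Sigma(\xi)\le CN(2+\log N)e^{-\delta^2/(2\sigma^2)}\le C\sigma^{-2}e^{(3/2-3\kappa)/h}.$$
By Markov's inequality, with probability $1-o(1)$,
$$\Sigma(\xi)<e^{(3/2-2\kappa)/h}.\tag{22}$$
As $\bar t_n\ge0$, this event implies $\|\xi\|_\infty\le\delta+3\beta h^2$. It also implies $|J|/h^3\le\exp(C_1h^{-5/2})$ for a constant $C_1$, where $J=\{n:|\xi_n|\ge\delta-\sqrt h\}$.

Next, consider indices with $|n-n'|\le\exp(C_1h^{-5/2})$ and signs $e,e'$ with $ee'\rho_{nn'}\le1-h^{1/4}$. The variable $e\xi_n+e'\xi_{n'}$ has variance at most $2\sigma^2(2-h^{1/4})$. Hence
$$\mathbb P\big[\min(e\xi_n,e'\xi_{n'})\ge\delta-\sqrt h\big]\le\exp\Big(-\frac{(\delta-\sqrt h)^2}{\sigma^2(2-h^{1/4})}\Big)\le\exp\Big(-\frac{\delta^2}{2\sigma^2}-ch^{-11/4}\Big).$$
There are at most $CN\exp(C_1h^{-5/2})$ such events. With probability $1-o(1)$, none of them occurs.

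Fix a realization $x$ of $\xi$ that satisfies (22) and avoids all these events. Every pair in (20) then has $\chi_n\chi_{n'}\rho_{nn'}>1-h^{1/4}$. The probability in (20), taken over $\xi'$, equals
$$\frac1\pi\arccos(\chi_n\chi_{n'}\rho_{nn'})\le h^{1/8}.$$
If $\sigma_{\min}(\mathbf M^{(N)}(x))<\epsilon$, Proposition 3 would contradict (22). All estimates were uniform in the covariance, so the first assertion follows.

*The example.* Suppose that $\log N\ge\delta^2/(2\sigma^2)+(3/2+2\kappa)/h$. Put
$$L=\lceil e^{1/h}\rceil,\qquad\beta'=(1+\kappa)\beta,\qquad K=\Big\lceil\exp\Big(\frac{\delta^2}{2\sigma^2}+\frac{1+2\kappa}{2h}\Big)\Big\rceil .$$
For small $\sigma$, the record contains $K$ disjoint blocks of length $2L+1$. Let $g_1,\dots,g_K$ be independent $\mathcal N(0,\sigma^2)$ variables. On block $j$, let $\xi$ be $g_j$ times the sign pattern of Proposition 2. Set all remaining coordinates equal to $g_1$. This is a centered Gaussian vector with variances $\sigma^2$.

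Each $g_j$ lies in the interval of Proposition 2 with probability at least
$$c\sigma\exp\Big(-\frac{\delta^2}{2\sigma^2}-\frac{1+\kappa}{2h}\Big),$$
as one sees by integrating the density over the initial subinterval of length $\sigma^2$. The product of this bound with $K$ tends to infinity. So, with probability $1-o(1)$, some $g_j$ lies in that interval.

Since $\delta<1$, a union bound also gives $\max_j|g_j|\le1$ with probability $1-o(1)$. On the intersection of these events, the translate of $v$ to the successful block shows that $\sigma_{\min}(\mathbf M^{(N)}(\xi))<\epsilon$. $\square$

**Remark 1.** The threshold is the same at every fixed confidence level. Compared with (2), it shows that the leading constant of Proposition 4 in [1] is optimal. The sample size allowed there can still be multiplied by $\exp((\Gamma+o(1))\sigma^{-2/3})$, and by no more. The leading constant of Proposition 3 in [1] is not optimal, because $2-e^{\pi x}<\cos\pi x-\sin\pi x$ for $x>0$.

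**Remark 2.** On the event (22), the expansion (3) gives $\sigma_{\max}\le2-\epsilon+o(1)$. In the first range of Theorem 5, the condition number is therefore at most $(2-\epsilon+o(1))/\epsilon$ with high probability.

## 4. Numerical values

The table evaluates the constants at the three levels $\epsilon$ tabulated in [1]. The second column is the amplitude used in that paper for $\mathbf A$. The entries come from the closed formulas; Theorem 5 is asymptotic and does not certify a sample size at a particular $\sigma$.

| $\epsilon$ | $\log(2-\epsilon)/\pi$ | $\delta$ for $\mathbf A$ | $\Gamma$ for $\mathbf A$ | $\delta$ for $\mathbf B$ | $\Gamma$ for $\mathbf B$ |
|---|---|---|---|---|---|
| 0.05 | 0.2126 | 0.2387 | 3.53 | 0.3024 | 5.32 |
| 0.25 | 0.1781 | 0.1934 | 1.90 | 0.2387 | 2.66 |
| 0.75 | 0.0710 | 0.0721 | 0.77 | 0.0796 | 0.89 |

## 5. Conclusions and future work

For fixed $\epsilon$ and small Gaussian jitter, Theorem 5 gives the first two terms of the logarithm of the largest sample size that is safe under every correlation structure. The first term is set by Kadec's amplitude, or by its analogue for the surrogate. The second comes from the correction in Theorem 4: an amplitude only slightly above $\delta$ does harm only when it is sustained over a long, suitably signed pattern.

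The guarantee applies in particular to autoregressive jitter. Our extremal covariance, however, is not stationary, and we do not claim sharpness within the stationary or autoregressive classes. Finding the worst stationary covariance is a natural next problem, as is the regime in which $\epsilon$ tends to zero together with $\sigma$.
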